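# Subexponential Arithmetic Circuits for Bayesian Networks with Polynomial-Size Tables

Claude

*Autonomous unpublished manuscript*

Darwiche showed that a jointree yields an arithmetic circuit for the polynomial of a Bayesian network, with size exponential in the largest cluster. We use cancellation to obtain smaller circuits when separators and families are much smaller than clusters and do not overlap too heavily. Suppose that variables have at most $d$ values, there are $m$ clusters of size at most $c$, and separators and families have size at most $s$. Suppose also that the separators and families attached to any one cluster have total size at most $kc$. We construct a circuit of size $m\,d^{\delta c}$, where $\delta=\log(2k)/(\log(c/s))^{1/2-o(1)}$ as $c/s$ grows. The best previous general bound known to us has an exponent essentially linear in $k$. In particular, every network with $n$ binary variables and polynomial-size tables has a circuit of size $2^{n/(\log n)^{1/2-o(1)}}$, whatever its treewidth. Some of these networks require size $2^{n-o(n)}$ if negative constants are forbidden.

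## 1. INTRODUCTION

A Bayesian network describes a probability distribution by a directed acyclic graph and one conditional probability table (CPT) per variable. Darwiche [2003] associated a polynomial with each network and showed that its value and first derivatives give the probability of evidence and all posterior marginals over variables and families. An arithmetic circuit for the polynomial delivers these quantities in a number of operations linear in its size. Our subject is how small the circuit can be when it must work for all values of the network parameters. Two classes of methods bear on this question.

The first class exploits graph structure. It includes tree clustering [Jensen et al. 1990], variable elimination [Dechter 1996] and recursive conditioning [Darwiche 2001]. Its guarantee is the *jointree bound* [Darwiche 2003, Theorem 6]: a jointree with largest cluster $c$ gives a circuit of size $O(n\exp(c))$, so a network of treewidth $w$ has a circuit of size $O(n\exp(w))$. Small separators are known to save space [Dechter and El Fattah 2001], but the circuit still has a multiplication node for every instantiation of every cluster.

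The second class exploits cancellation. It comes from the recent refutations of the Exponential Time Hypothesis [OpenAI 2026; Anthropic 2026]. The strongest general form known to us is due to Gaspers [2026a, Theorem 27]. For tables over binary variables, whose scopes have size at most $B$ and total size $L$, it sums their product using $2^{O(L/\sqrt{\log(2+L/B)})}$ ring operations. For a binary network with polynomial-size tables and average family size $k$, this is
$$2^{O(kn/\sqrt{\log n})}.$$
The method pays for every occurrence of a variable, so the bound is no better than enumeration once $k$ reaches $\sqrt{\log n}$. Tables of polynomial size already permit $k=\Theta(\log n)$. Sparsification [Impagliazzo et al. 2001] reduces occurrences in formulas of fixed clause width, but does not apply to tables of indeterminates. Recent algorithms for dense Max-SAT of fixed width save a constant fraction of the exponent [Alman et al. 2026; Fischer 2026].

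We replace the factor $k$ by $\log(2k)$, at the cost of a factor $(\log n)^{o(1)}$. The bound for these networks becomes
$$2^{\,n\log(2k)/(\log n)^{1/2-o(1)}},$$
which is subexponential for all of them. More generally, for fixed $\gamma>0$, we obtain size $2^{o(n)}$ for binary networks with up to $n2^{(\log n)^{1/2-\gamma}}$ arcs and families of size up to $n^{1-\gamma}$. Both statements follow from our main result, Theorem 5. It lowers the exponent of the jointree bound from $c$ to $c\log(2k)/(\log(c/s))^{1/2-o(1)}$, where $s$ bounds the sizes of separators and families and $kc$ bounds their total size at a cluster.

Several ingredients come from earlier work.

- The plan of splitting a sum into pieces, each with its own cheap cut, comes from the two refutations above.
- Theorem 1 approximates the antipodal map of a cube by a polynomial in single-bit flips. This is the device of [OpenAI 2026], as described in [Gaspers 2026a, Remark 9]. It rests on interpolation over the middle levels of the cube, as in [Alman and Williams 2017].
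- Our second-moment placement of tables parallels [Gaspers 2026a, Lemma 10].
- Sweeping a Euclidean embedding in a random direction is a standard way to find vertex separators [Feige et al. 2008; Louis et al. 2013]; see also [Gaspers 2026b].

We add two steps. We apply the cube identity repeatedly, in rotated frames on a sphere, which shortens the connections between tables and variables far more than one application does. We then use sweeps under which almost all the cost is charged once per variable, however often the variable occurs.

Section 2 isolates the computation performed at one cluster. Section 3 develops the shortening procedure, and Section 4 turns it into a circuit. Section 5 gives the result for networks and shows that cancellation is necessary. Section 6 discusses limitations. Proofs are in the appendix.

## 2. NETWORK POLYNOMIALS AND CLUSTER SUMS

### 2.1 Technical preliminaries

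We write $\log$ for the binary logarithm and $[r]$ for $\{1,\dots,r\}$. Each network variable has between $2$ and $d$ values. The *family* of a variable $X$ consists of $X$ and its parents $\mathbf U$. The *network polynomial* is
$$f=\sum_{\mathbf x}\ \prod_{x\mathbf u\sim\mathbf x}\lambda_x\theta_{x|\mathbf u},$$
where $\sim$ denotes compatibility of instantiations, and the indicators $\lambda_x$ and parameters $\theta_{x|\mathbf u}$ are indeterminates.

We use the circuit model of [Darwiche 2003, Definitions 3 and 4]. Leaves hold indeterminates or numeric constants, other nodes add or multiply, and size is the number of edges. The *circuit complexity* of a network is the least size of a circuit for $f$. Our constants will be rational and may be negative.

A *jointree* is a tree of variable sets, called *clusters*, such that each family lies in some cluster and the clusters containing any one variable are connected. A *separator* is the intersection of two adjacent clusters. We assume that each family has been assigned to one cluster containing it.

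**Definition 1.** *The load of a cluster is the sum of the sizes of its assigned families and its adjacent separators.*

Our exponents have the form
$$\delta_C(k,\ell)=\frac{\log(2k)}{\sqrt{\ell}}\;2^{C(\log\log\ell)^2},\qquad k\ge1,\ \ell\ge4. \tag{1}$$
For fixed $C$, this is $\log(2k)/\ell^{1/2-o(1)}$. Adding one to $C$ at least doubles it, so constant factors can be absorbed into $C$.

### 2.2 Cluster sums

After its variables are encoded in binary, a cluster has to compute polynomials of the following kind.

**Definition 2.** *Let $a\le b$ and $k$ be positive integers. A $(b,a,k)$-cluster sum is*
$$Z=\sum_{x\in\{0,1\}^b}\ \prod_v F_v(x_v),$$
*where each $F_v$ is a table of indeterminates over a nonempty set of at most $a$ bits, $x_v$ is the restriction of $x$ to that set, and the sizes of these sets add up to at most $kb$.*

A *port* is a pair consisting of a table and a bit in its scope. Give each port $q$ a variable $y_q$, and extend each table to a multilinear polynomial $\hat F_v$ in its own ports. The product $F=\prod_v\hat F_v$ is multilinear in $y$, and
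$$Z=\sum_x F(Ex), \tag{2}$$
where the $0/1$ *copy matrix* $E$ sends each bit to its ports. The graph structure of the sum is now recorded entirely in $E$, which we can rewrite by linear algebra.

## 3. SHORTENING THE LINKS OF A COPY MATRIX

We will place tables and bits on a sphere and write the copy matrix as the sum of two parts. One part joins only nearby points. The other has low rank, in the following sense. Throughout, $D\ge2$ is an integer.

**Definition 3.** *A correction of order $H$ is a matrix $UV$, where $U$ is rational and $V$ is an integer matrix with at most $H$ rows, the absolute values in each row summing to at most $2^D$.*

Orders add when corrections are added. For a binary vector $x$, the vector $Vx$ takes only $2^{O(DH)}$ values, so a correction of small order can be handled by case analysis.

### 3.1 One cube

Put a number at each corner of a three-dimensional cube, and suppose each corner needs the number at the opposite corner. It can get that number by subtracting the numbers at its three neighbors from the total over the other parity class. Two totals therefore replace eight long connections by short ones. In high dimension the same idea gives the following.

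**Theorem 1.** *Let $A$ be the permutation matrix of $\sigma\mapsto-\sigma$ on $\{\pm1\}^D$, and let $0<p\le1$. Then $A$ is the sum of a correction of order $2e^{-p^2D/2}\,2^D$ and a rational matrix $B$ such that $B_{\sigma\sigma'}=0$ whenever $\sigma$ and $\sigma'$ differ in more than $pD$ coordinates.*

### 3.2 Rotated cubes

Theorem 1 multiplies Euclidean lengths by at most $\sqrt p$. A shortened connection uses few coordinates of its cube, but it is also a main diagonal of a smaller, rotated cube of full dimension $D$. We can therefore shorten it again, provided other connections are available to fill the remaining diagonals. Rotational symmetry will guarantee this.

We use the following fact [Feige and Schechtman 2002]: for $0<\gamma<\pi/2$, the unit sphere in $\mathbb R^r$ can be partitioned into $(O(1)/\gamma)^r$ cells of equal measure and diameter at most $\gamma$. Fix such a partition $\Omega_1,\dots,\Omega_G$ of the unit sphere in $\mathbb R^{D+1}$, with diameters at most $1/D$ and $G=D^{O(D)}$. Consider matrices in which every row and column has been assigned to a cell.

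**Definition 4.** *A link is a rational matrix with one nonzero entry. Its type is $(g,h)$ if the row of that entry is in cell $g$ and the column is in cell $h$. A pair law is a distribution $\mu$ on pairs of points of the sphere that is invariant under applying one orthogonal map to both points. It has reach $\rho$ if the points are almost surely within distance $\rho$. A matrix is $(N,\mu)$-bounded if it is a sum of links of which at most $N\mu(\Omega_g\times\Omega_h)$ have type $(g,h)$, for all $g,h$.*

**Theorem 2.** *Let $\mu$ be a pair law of reach $\rho$, and let $0<p\le1$. There is a pair law $\mu'$ of reach $\rho\sqrt p$ such that every $(N,\mu)$-bounded matrix is the sum of an $((e/p)^{pD}N,\mu')$-bounded matrix and a correction of order*
$$2e^{-p^2D/2}N+2^{D+1}G^2 .$$

Each round creates more links, so the next round needs a larger $p$. Up to logarithmic factors, corrections of relative order $e^{-\Lambda}$ allow $p=(\Lambda/D)^{1/2},(\Lambda/D)^{1/4},(\Lambda/D)^{1/8},\dots$ The product of these values is about $\Lambda/D$. The final reach is thus about $(\Lambda/D)^{1/2}$, compared with $(\Lambda/D)^{1/4}$ after one round.

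### 3.3 Sweeps

Now slice the sphere into parallel slabs. For nearly every direction of slicing, a short link has its ends in the same slab or in adjacent slabs. We record the outcome as a finite object that no longer refers to geometry.

**Definition 5.** *Let $N=8^DG^2$ and $R=2^{D+1}$. Index the $N\times N$ identity matrix by $[G]\times[G]\times[8^D]$, placing row $(g,h,i)$ in cell $g$ and column $(g,h,i)$ in cell $h$. A $(D,\varepsilon)$-template of thickness $\tau$ consists of a decomposition $U_0V_0+S_0$ of this matrix and functions $\phi_1,\dots,\phi_R:[G]\to\mathbb Z$, called sweeps, such that:*

*(a) $U_0V_0$ is a correction of order $D\varepsilon N$;*

*(b) if $S_0$ has a nonzero entry of type $(g,h)$, then $|\phi_j(g)-\phi_j(h)|>1$ for at most $2\varepsilon R$ indices $j$;*

*(c) each sweep takes any one value on at most $\tau G$ cells.*

**Theorem 3.** *For all sufficiently large $D$ and all $e^{-D}\le\varepsilon\le1/e$, there is a $(D,\varepsilon)$-template with $G=D^{O(D)}$ and*
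$$\tau\le\frac{\ln(1/\varepsilon)}{\sqrt D}\,2^{O((\log\log D)^2)}.$$
*It can be written down in $D^{O(D)}$ bits.*

## 4. ARITHMETIC CIRCUITS THAT COMPUTE CLUSTER SUMS

Applying a template to Equation 2 gives $E=UV+S$, where each nonzero entry of $S$ is short for almost every sweep. There need not be one sweep for which all entries are short. However, a term in the expansion of $F(UVx+Sx)$ uses at most one entry of $S$ per port. Each term therefore has a sweep for which at most $2\varepsilon kb$ of its entries are long.

We separate the terms by interpolation and treat their few long entries by differentiating $F$ with respect to the corresponding ports. What remains can be summed slab by slab. We must take $\varepsilon$ well below $1/k$, but the thickness depends only logarithmically on $\varepsilon$.

**Theorem 4.** *There is an absolute constant $C$ such that every $(b,a,k)$-cluster sum has a circuit of size at most $2^{\delta b}$, where $\delta=\delta_C(k,\ell)$ and $\ell=\max\{4,\log(b/a)\}$. The circuit can be constructed deterministically in time $2^{O(\delta b)}$.*

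## 5. COMPILING A NETWORK

### 5.1 Circuits that exploit cancellation

Using Theorem 4 for each message in a jointree gives the main result.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Consider a Bayesian network whose variables have at most $d$ values, and a jointree for it with $m$ clusters. Let $s\le c$ and $k$ be positive integers such that clusters have size at most $c$, separators and families have size at most $s$, and loads are at most $kc$. Then the network polynomial has a circuit of size at most*
$$m\,d^{\,\delta_C(k,\ell)\,c},\qquad \ell=\max\{4,\log(c/s)\}.$$
*Given the jointree, the circuit can be constructed deterministically in time polynomial in this bound.*

The circuit computes $f$ exactly, as a polynomial. The two-pass procedure of [Darwiche 2003, Section 4] therefore obtains from it the probability of evidence and all first derivatives, in a number of arithmetic operations linear in its size. The messages are the usual ones, so one may keep the classical construction at any cluster where it is smaller.

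For example, if $k$ is bounded and $s=o(c)$, the exponent drops from $c$ to $o(c)$. It is still $o(c)$ when $s=o(c)$ and $\log k\le\ell^{1/2-\gamma}$ for a fixed $\gamma>0$. Merging clusters can thus improve the bound, and even the jointree with a single cluster is useful.

**Corollary 1.** *Fix $\gamma>0$, and consider networks with $n$ variables, each having at most $d$ values.*

*(i) If every CPT has $n^{O(1)}$ entries, or even $2^{(\log n)^{O(1)}}$ entries, the circuit complexity is at most $d^{\,n/(\log n)^{1/2-o(1)}}$.*

*(ii) If in addition the treewidth satisfies $w\ge n/(\log n)^{1/2-\gamma}$, the circuit complexity is $d^{o(w)}$.*

*(iii) If families have size at most $n^{1-\gamma}$ and there are at most $n2^{(\log n)^{1/2-\gamma}}$ arcs, the circuit complexity is $d^{o(n)}$.*

### 5.2 Circuits without cancellation

Call a circuit *monotone* if all its constants are nonnegative. Jointree circuits are monotone. The parse-tree method of Jerrum and Snir [1982] shows that no monotone construction can achieve Corollary 1.

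**Theorem 6.** *Let $2\le r\le n$. Consider a network with $n$ binary variables in which every two disjoint sets of $r$ variables are joined by an arc. Every monotone circuit for its polynomial has size at least $2^{n-3r}$. There are such networks with $r=o(n)$, with $\Theta(n\log n)$ arcs, and with CPTs of polynomial size.*

On these networks, every jointree circuit has size at least $2^{n-o(n)}$, and the bound of [Gaspers 2026a] exceeds the cost of enumeration. Our circuits have size at most $2^{n/(\log n)^{1/2-o(1)}}$.

## 6. CONCLUSION

The exponent in the jointree bound can be made sublinear in the cluster size when separators and families are small relative to clusters and the load is moderate. As a consequence, all binary networks with polynomial-size tables have circuits of size $2^{o(n)}$, and these circuits support the differential approach to inference without change.

The result is asymptotic. Its constants are far too large for practical use, and we make no claim about floating-point accuracy. For bounded $k$, the exponent of [Gaspers 2026a] is smaller than ours by a factor $\ell^{o(1)}$. Theorem 5 gives no saving when $s$ is close to $c$ or when $\log k\ge\sqrt\ell$. In particular, it does not give $d^{o(w)}$ for all networks, and the hypothesis studied by Lampis and Vasilakis [2026] suggests that no efficient compiler does. We leave open whether Corollary 1(iii) extends to $n^{1+o(1)}$ arcs.

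## APPENDIX

## A. PROOFS OF THEOREMS

We use two standard estimates. The first is $\sum_{i\le pr}\binom ri\le(e/p)^{pr}$ for $0<p\le1$. The second is Hoeffding's inequality: for a uniform sign vector $\omega$ and a fixed nonzero vector $z$,
$$\Pr\bigl(|\langle\omega,z\rangle|>\Delta\bigr)\le2\exp\bigl(-\Delta^2/(2\|z\|^2)\bigr).$$

### Proof of Theorem 1

Let $W$ be the adjacency matrix of the cube. For $Y\subseteq[D]$, put $\chi_Y(\sigma)=\prod_{i\in Y}\sigma_i$. These vectors form an orthogonal basis, and
$$A\chi_Y=(-1)^{|Y|}\chi_Y,\qquad W\chi_Y=(D-2|Y|)\chi_Y.$$
At most $\lfloor pD\rfloor+1$ integers $j$ satisfy $|D-2j|\le pD$. Lagrange interpolation gives a rational polynomial $\pi$ of degree at most $pD$ with $\pi(D-2j)=(-1)^j$ for all of them. Put $B=\pi(W)$. The degree bound gives the required zero entries. Moreover,
$$A-B=\sum_{Y:\ |D-2|Y||>pD}2^{-D}\bigl((-1)^{|Y|}-\pi(D-2|Y|)\bigr)\chi_Y\chi_Y^{\top}.$$
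By Hoeffding's inequality, this sum has at most $2e^{-p^2D/2}2^D$ terms. Take the vectors $\chi_Y^\top$ as the rows of $V$.

For later use, Lagrange's formula shows that all entries in this decomposition can be written over a common denominator, with numerators and denominator of $D^{O(1)}$ bits. □

### Proof of Theorem 2

*A random cube.* Draw $r$ so that $2r$ is distributed as the distance under $\mu$. Independently, draw a Haar-uniform orthogonal map $T$ of $\mathbb R^{D+1}$. For $\sigma\in\{\pm1\}^D$, define the unit vector
$$u(\sigma)=T\bigl(\sqrt{1-r^2},\ r\sigma/\sqrt D\bigr).$$
If $\sigma$ and $\sigma'$ differ in $j$ coordinates, then $\|u(\sigma)-u(\sigma')\|=2r\sqrt{j/D}$. The orthogonal group is transitive on pairs at a given distance, so a pair law is determined by its distribution of distances. Hence $(u(\sigma),u(-\sigma))$ has law $\mu$ for each $\sigma$.

Call $(\sigma,\sigma')$ *close* if the two differ in at most $pD$ coordinates. There are $2^D\nu$ close pairs, where $\nu\le(e/p)^{pD}$. Let $\mu'$ be the law of $(u(\sigma),u(\sigma'))$ for an independent, uniformly chosen close pair. It is a pair law of reach $\rho\sqrt p$.

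*Finitely many cubes.* The *pattern* of the random cube is the map $\kappa$ sending $\sigma$ to the cell of $u(\sigma)$. Let $\mathrm{old}_\kappa(g,h)$ count the corners $\sigma$ with $(\kappa(\sigma),\kappa(-\sigma))=(g,h)$. Let $\mathrm{new}_\kappa(g,h)$ count the close pairs with $(\kappa(\sigma),\kappa(\sigma'))=(g,h)$. Together these counts form a vector with $2G^2$ coordinates.

Apply Carathéodory's theorem for cones to the expectation of this vector. It gives at most $2G^2$ patterns and weights $\alpha_\kappa\ge0$ such that, for all $g,h$,
$$\sum_\kappa\alpha_\kappa\mathrm{old}_\kappa(g,h)=2^D\mu(\Omega_g\times\Omega_h),\qquad
\sum_\kappa\alpha_\kappa\mathrm{new}_\kappa(g,h)=2^D\nu\,\mu'(\Omega_g\times\Omega_h). \tag{3}$$
Summing the first equation over $g,h$ shows that $\sum_\kappa\alpha_\kappa=1$.

Take $\lfloor\alpha_\kappa N/2^D\rfloor$ cubes of each selected pattern, for a total of at most $N/2^D$ cubes. At each corner $\sigma$, a cube offers one slot for a link of type $(\kappa(\sigma),\kappa(-\sigma))$. By Equation 3, the number of slots of type $(g,h)$ is at least
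$$N\mu(\Omega_g\times\Omega_h)-\sum_\kappa\mathrm{old}_\kappa(g,h).$$
We can therefore put all but at most $2G^22^D$ links of the given matrix into distinct slots of their own types. Each remaining link is a correction of order one.

*Shortening.* Fix one cube. For each occupied slot $\sigma$, let column $\sigma$ of a matrix $P$ hold the value of the link at the row of that link. Let row $-\sigma$ of a matrix $P'$ hold a $1$ at the column of that link. All other entries are zero. The links in this cube sum to $PAP'$.

Write $A=UV+B$ by Theorem 1. Each row of $P'$ is zero or a unit vector, so $(PU)(VP')$ is a correction of order $2e^{-p^2D/2}2^D$. The matrix $PBP'$ is a sum of at most one link per close pair $(\sigma,\sigma')$, and that link has type $(\kappa(\sigma),\kappa(\sigma'))$.

Sum over all cubes. By Equation 3, at most $\nu N\mu'(\Omega_g\times\Omega_h)$ new links have type $(g,h)$. The corrections, including the links left without a slot, have the stated total order. □

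### Proof of Theorem 3

*The rounds.* Let $\Lambda=\ln(1/\varepsilon)$, so $1\le\Lambda\le D$. The identity matrix of Definition 5 has $N/G^2$ links of each type. It is therefore $(N,\mu_1)$-bounded, where $\mu_1$ is the law of two independent uniform points. This law has reach $2$. Define
$$p_1=\sqrt{2\Lambda/D},\qquad p_{i+1}^2=3p_i\ln(e/p_i), \tag{4}$$
stopping at the first index $J+1$ with $p_{J+1}>1/2$. Since $p_1\ge D^{-1/2}$ and $p_{i+1}\ge\sqrt{p_i}$, we have $J\le\log\log D$.

Apply Theorem 2 with $p_1,\dots,p_J$ in turn. The size parameters are $N_1=N$ and $N_{i+1}=(e/p_i)^{p_iD}N_i$. We claim that
$$e^{-p_i^2D/2}N_i\le\varepsilon N.$$
This is an equality for $i=1$. It is preserved because $p_{i+1}^2/2\ge p_i^2/2+p_i\ln(e/p_i)$.

We also have $2^{D+1}G^2=2N/4^D\le2\varepsilon N$. The corrections thus have total order $4J\varepsilon N\le D\varepsilon N$, which gives (a). Let $S_0$ be the matrix left after the last round.

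*The final reach.* Put $\Pi=p_1\cdots p_J$. Multiplying the recurrences in Equation 4 gives
$$\Pi^2\,\frac{p_{J+1}^2}{p_1^2}=\Pi\prod_{i=1}^J3\ln(e/p_i).$$
Consequently, including when $J=0$,
$$\Pi\le4p_1^2\,(3\ln(eD))^J\le\frac{\Lambda}{D}\,2^{O((\log\log D)^2)}. \tag{5}$$
The last pair law has reach $2\sqrt\Pi$. Choose a point $u_g$ in each cell. If $S_0$ has a nonzero entry of type $(g,h)$, that law gives $\Omega_g\times\Omega_h$ positive probability. Therefore
$$\|u_g-u_h\|\le\rho:=2\sqrt\Pi+2/D.$$

*The sweeps.* Put $\Delta=\rho\sqrt{2\Lambda}$. For each of the $R$ vectors $\omega\in\{\pm1\}^{D+1}$, define
$$\phi_\omega(g)=\lfloor\langle\omega,u_g\rangle/\Delta\rfloor.$$
If $|\phi_\omega(g)-\phi_\omega(h)|>1$, then $|\langle\omega,u_g-u_h\rangle|>\Delta$. When $\|u_g-u_h\|\le\rho$, Hoeffding's inequality bounds the fraction of such $\omega$ by $2e^{-\Lambda}=2\varepsilon$. This gives (b).

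A coordinate of a uniform point $u$ on the sphere has density at most $\sqrt D$. Since $\|\omega\|=\sqrt{D+1}$, the density of $\langle\omega,u\rangle$ is at most $1$. On the union of the cells with a given value of $\phi_\omega$, this inner product lies in an interval of length $\Delta+2\sqrt{D+1}/D$. The cells have equal measure, so (c) holds with $\tau=\Delta+3/\sqrt D$. Equation 5 gives the stated bound on $\tau$.

*The description.* The matrices have $D^{O(D)}$ entries. Each entry is a sum of $2^{D^{O(1)}}$ products, and a product takes at most one entry from the decomposition of Theorem 1 in each round. The common denominators noted there show that each entry needs $D^{O(1)}$ bits. The sweep values have magnitude $D^{O(1)}$, since $\Delta\ge2/D$. □

### Proof of Theorem 4

Write $\delta=\delta_{C_0}(k,\ell)$ for a sufficiently large constant $C_0$. It suffices to obtain size and construction time $2^{O(\delta b)}$, since we can then increase the constant.

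*Parameters.* Put $D=\lfloor c_0\ell/\log\ell\rfloor$ and $\varepsilon=(kD)^{-3}$, where $c_0>0$ is a small absolute constant. If $\ell$ is below a suitable constant, or if $\varepsilon<e^{-D}$, then $\delta=\Omega(1)$. In those cases enumeration gives size $O(kb2^b)=2^{O(\delta b)}$.

Otherwise $\ell=\log(b/a)$, and Theorem 3 applies. Choose $c_0$ small enough that both $N$ and the description length of the template are at most $(b/a)^{1/4}$. Then
$$G^4\le b/a,\qquad \max\{R,\,DG,\,k\}\le N\le b^{1/4}. \tag{6}$$
Since $\ln(1/\varepsilon)=O(\log(2k)\log\ell)$, we have $\tau=O(\delta)$. The quantities $a$, $b/D$ and $\sqrt b$ are all $O(\delta b)$.

*Step 1: Placing bits and tables.* Call a bit *heavy* if it has more than $kb/G$ ports. There are fewer than $G$ heavy bits, and their columns of $E$ form a correction of order $G$. Set these columns aside, and regard heavy bits as having no ports during Steps 1 and 2.

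Sort all bits by decreasing number of ports, and deal them cyclically to the $G$ cells. Each cell receives at most $2b/G$ bits. Its number of ports exceeds the average by at most the largest port count of one bit, so it is at most $2kb/G$.

Now place each table independently in a uniform cell. A port has type $(g,h)$ if its table is in cell $g$ and its bit is in cell $h$. Let $L_{gh}$ count these ports, and let $n_{vh}$ count the ports of table $v$ whose bits are in cell $h$. Then $\mathbb E L_{gh}\le2kb/G^2$, and
$$\mathbb E\sum_{g,h}(L_{gh}-\mathbb EL_{gh})^2\le\sum_{v,h}n_{vh}^2\le akb.$$
By the method of conditional expectations, we find a placement for which the sum of squares is at most $akb$. Equation 6 then gives
$$L_{gh}\le2kb/G^2+\sqrt{akb}\le3kb/G^2\qquad\text{for all }g,h.$$

*Step 2: Decomposing the copy matrix.* Take $\lceil3kb/N\rceil$ copies of the template. They have at most $4kb$ indices in total, and at least $3kb/G^2$ indices of the form $(g,h,\cdot)$ for each $g,h$. Assign each port of type $(g,h)$ to a distinct such index.

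For one copy, let the $0/1$ matrix $P$ send each occupied index to its port. Let the $0/1$ matrix $P'$ give each occupied index the bit of its port. The copy accounts for the part
$$PP'=(PU_0)(V_0P')+PS_0P'$$
of $E$. Sum over the copies and restore the heavy columns. We obtain $E=UV+S$, where $UV$ is a correction and the number $H$ of rows of $V$ satisfies
$$H\le4D\varepsilon kb+G\le4b/D^2+G. \tag{7}$$

Extend each sweep to tables and bits through their cells. If $q$ is a port of table $v$, call the entry $S_{qi}$ *long for $j$* when $|\phi_j(v)-\phi_j(i)|>1$. A nonzero entry of $S$ comes from a nonzero entry of $S_0$ with the same two cells. By (b), it is long for at most $2\varepsilon R$ indices $j$.

*Step 3: Choosing a sweep for each term.* Introduce indeterminates $z_1,\dots,z_R$. Form $S(z)$ by multiplying each entry of $S$ by all $z_j$ for which it is long. Put
$$Z(z)=\sum_xF(UVx+S(z)x).$$
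Then $Z(1,\dots,1)=Z$. Since $F$ has degree at most $kb$ in the ports, $Z(z)$ has degree at most $kb$ in each $z_j$ and total degree at most $2\varepsilon Rkb$ in $z$. Every monomial therefore has some $z_j$ with exponent at most
$$t=\lfloor2\varepsilon kb\rfloor.$$

Let $Z_j(z)$ be the part of $Z(z)$ with degree at most $t$ in $z_j$. Assign each monomial $z^\alpha$ to the first index $j(\alpha)$ at which its exponent is at most $t$. Then
$$Z=\sum_\alpha[z^\alpha]\,Z_{j(\alpha)}(z),$$
where $\alpha$ ranges over the vectors in $\{0,\dots,kb\}^R$ with some coordinate at most $t$. By interpolation, $Z$ is a rational linear combination of the values $Z_j(\zeta)$, for $j\in[R]$ and $\zeta\in\{0,\dots,kb\}^R$. The coefficients do not depend on the table entries. By Equation 6, there are $2^{O(\sqrt b)}$ pairs $(j,\zeta)$.

*Step 4: Removing the long entries.* Fix $(j,\zeta)$. Write $S(\zeta)=S'+S''$, where $S''$ holds the entries that are long for $j$. Multilinearity gives
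$$F(y+y')=\sum_I(\partial_IF)(y)\prod_{q\in I}y'_q,$$
where $I$ ranges over sets of ports and $\partial_I$ differentiates once in each port of $I$. Apply this with $y'$ the contribution of the long entries. Before $\zeta$ is substituted, the term for $I$ is homogeneous of degree $|I|$ in $z_j$. Hence
$$Z_j(\zeta)=\sum_{|I|\le t}\ \sum_x(\partial_IF)(UVx+S'x)\prod_{q\in I}(S''x)_q.$$
On binary vectors, the last product is a rational linear combination of monomials $\prod_{i\in K}x_i$ with $|K|\le t$. Both $I$ and $K$ are chosen from sets of size at most $kb$. The number of pairs $(I,K)$ is thus at most
$$\bigl(e/(2\varepsilon)\bigr)^{4\varepsilon kb}=2^{O(\sqrt\varepsilon\,kb)}=2^{O(b/D)}.$$

*Step 5: Removing the correction.* Let $Q=2^D$. Split each sum over $x$ according to the value $\eta=Vx\in\{-Q,\dots,Q\}^H$.

The matrix $(\xi^r)$, for $\xi\in[2Q+1]$ and $-Q\le r\le Q$, is a Vandermonde matrix with rescaled rows and so is invertible. Applying its inverse in each coordinate gives rationals $\beta_{\eta,\xi}$ such that, for binary $x$,
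$$\mathbf 1[Vx=\eta]=\sum_{\xi\in[2Q+1]^H}\beta_{\eta,\xi}\prod_{l=1}^H\xi_l^{(Vx)_l}
=\sum_\xi\beta_{\eta,\xi}\prod_{i=1}^b\Bigl(\prod_{l=1}^H\xi_l^{V_{li}}\Bigr)^{x_i}.$$
By Equations 6 and 7, there are $(2Q+1)^{2H}=2^{O(b/D+\sqrt b)}$ pairs $(\eta,\xi)$.

We have now expressed $Z$ as a rational linear combination of $2^{O(\delta b)}$ sums, indexed by $(j,\zeta,I,K,\eta,\xi)$. Each has the form
$$\sum_x\ \prod_{i=1}^b\psi_i(x_i)\ \prod_v(\partial_{I_v}\hat F_v)(U\eta+S'x), \tag{8}$$
where the $\psi_i$ are rational unary tables and $I_v$ is the set of ports of $v$ in $I$.

*Step 6: Summing along the sweep.* Call $\phi_j(i)$ the *level* of bit $i$. By (c), each level contains at most $\tau G\cdot2b/G=2\tau b$ bits. In Expression 8, the factor for $v$ depends only on bits whose levels are within one of $\phi_j(v)$. It is therefore a table over at most $6\tau b$ bits. Each of its entries is a rational linear form in the at most $2^a$ entries of $F_v$.

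Compute these tables, and eliminate the bits in increasing order of level. When a bit of level $l$ is eliminated, every table containing it has its scope within levels $l$, $l+1$ and $l+2$. There are $O(kb)$ tables in all, counting intermediate ones. Expression 8 thus has a circuit of size $O(kb\,2^{6\tau b+a})=2^{O(\delta b)}$. Taking the linear combination gives the required circuit for $Z$. Every step was a polynomial identity in the table entries.

*Construction time.* Search all strings of length at most $(b/a)^{1/4}$ for a $(D,\varepsilon)$-template of least thickness with $N\le(b/a)^{1/4}$. The conditions of Definition 5 can be checked in rational arithmetic, so the search takes time $2^{O(\sqrt b)}$. Steps 1 and 2 take polynomial time.

The constants in Steps 3 and 5 are sums of $2^{O(\delta b)}$ products of entries of inverse Vandermonde matrices. Those in Step 4 are found by multiplying out one linear form at a time, using $x_i^2=x_i$. Those in Step 6 are values of derivatives of multilinear basis polynomials. All have $b^{O(1)}$ bits and are computed in time $2^{O(\delta b)}$. □

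### Proof of Theorem 5

Multiply each parameter $\theta_{x|\mathbf u}$ by $\lambda_x$, and root the jointree. The message of a cluster is the product of its assigned tables and its children's messages, summed over all its variables outside the parent separator. Regard the parent separator of the root as empty. By distributivity and the connectedness condition on jointrees, the message of the root is $f$.

Fix a cluster and one of the at most $d^s$ instantiations of its parent separator. Add the $0/1$ table on that separator which selects this instantiation. The corresponding message entry is now the sum, over the whole cluster, of a product of tables. Their scopes have size at most $s$ and total size at most $kc$. Tables with empty scope are scalars. We multiply them together once per cluster and then multiply each message entry by the result.

Encode each variable by $\lceil\log d\rceil$ bits, and extend the tables by zero to unused codes. Each variable of the cluster occurs in one of these tables: either it lies in an adjacent separator, or it occurs in no other cluster and its own family is assigned here. Unused codes therefore contribute nothing. Pad with unused bits until there are $b=c\lceil\log d\rceil$, and compensate by a constant power of $1/2$.

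The message entry is now a substitution instance of a $(b,a,k)$-cluster sum with $a=s\lceil\log d\rceil$. We have $b/a=c/s$ and $b\le2c\log d$. With $\delta$ as in Theorem 4, the entry has a circuit of size at most $d^{2\delta c}$. Including the initial products and the scalars, the total size is
$$O\bigl(m\,d^s(kc+d^{2\delta c})\bigr).$$
Equation 1 gives $s=O(\delta c)$ and $\log(2kc)=O(\delta c)$. The size is therefore $m\,d^{O(\delta c)}$, and increasing $C$ gives the stated bound. The construction time follows from Theorem 4. □

### Proof of Corollary 1

Use the jointree with one cluster. Then $c=n$, and the load is $n$ plus the number of arcs.

In (i), families have size $(\log n)^{O(1)}$, since each variable has at least two values. We may take $s,k=(\log n)^{O(1)}$, so $\ell=\Theta(\log n)$ and $\delta_C(k,\ell)=(\log n)^{-1/2+o(1)}$. Part (ii) follows from (i).

In (iii), we have $\ell=\Theta(\log n)$ and $\log(2k)=O(1+(\log n)^{1/2-\gamma})$. Hence $\delta_C(k,\ell)=o(1)$. □

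### Proof of Theorem 6

Rewrite a monotone circuit so that all multiplication nodes have two children. The number of multiplication nodes is then at most the original number of edges.

A *parse tree* is obtained by unfolding the circuit from its output, keeping one child of each addition node and both children of each multiplication node, and using no constant zero. Since there is no cancellation, the monomials of parse trees are exactly the terms of $f$.

For each instantiation $\mathbf x$, fix a parse tree for its term. Its leaves include exactly one parameter of each CPT. Call a variable *private* to a set of CPTs if every CPT mentioning it belongs to that set. Choose a deepest node such that at least $r$ variables are private to the CPTs below it. The root qualifies. A leaf has at most one private variable, and an addition node has the same CPTs as its retained child. The chosen node is therefore a multiplication node.

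This node divides the CPTs into three parts: those below the first child, those below the second, and the rest. Each of the first two parts has fewer than $r$ private variables, by the choice of the node. The ends of any arc occur together in a CPT, so no arc joins a variable private to the third part with one private to the union of the first two. The third part thus has fewer than $r$ private variables as well.

Suppose that $\mathbf x$ and $\mathbf x'$ choose the same circuit node. Exchanging the subtrees at either child gives another parse tree, whose monomial is a term of $f$. Such a term contains one parameter per CPT, and its parameters are mutually compatible. It follows that $\mathbf x$ and $\mathbf x'$ induce the same three parts and agree on every variable mentioned in two different parts. At most $2^{3r}$ instantiations therefore choose any one node, so there are at least $2^{n-3r}$ multiplication nodes.

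For the last claim, take a random graph with edge probability $(\ln n)/n$, and let $r=\lceil2n/\sqrt{\ln n}\rceil$. The probability that some two disjoint sets of $r$ vertices have no edge between them is at most $4^ne^{-4n}$. By Chernoff bounds, with probability tending to one the graph has $\Theta(n\log n)$ edges and maximum degree $O(\log n)$. Choose a graph with all these properties and orient it acyclically. With binary variables, its CPTs have polynomial size. □
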